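# When a Known Answer Stalls Search: A Logarithmic–Exponential Threshold for Fractional Split–Localize

Claude

*Autonomous unpublished manuscript*

## Abstract

A search controller can store every answer and still take exponentially longer than testing all $n$ candidates individually. Fractional-SL finds up to $K$ targets by solving an entropy-regularized cover program and querying prefixes or singletons. It is known to use $O(RK\log(en))$ queries under a fixed order, aligned scores of spread $\log R$, and exact optimization. Incomparable positive edges and optimization error were left open. We show that the guarantee fails when the order may change. For every fixed $K\ge7$, adversarial aligned scores of spread at most $\min\{4,40/\sqrt K\}$, in units of the regularization weight, force $2^{\Omega(n)}$ queries, even with exact optimization and the exact target count. The scale $K^{-1/2}$ is optimal. Scores bounded by a small multiple of it give $O(K\log(en/K)+K^2)$ queries under arbitrary reordering, and feasible solutions with small constant objective error suffice. An error of $0.7$ again permits exponential cost. Under a fixed order, the factor $R$ is necessary whenever $K\ge2$ and $RK\le\sqrt n$.

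## 1 Introduction

A constraint that cuts off the current solution looks like progress. For a fixed strictly concave objective it is progress, because the optimal value falls. If the objective changes between rounds, each constraint may remove only a solution that would never have been proposed again.

This issue arises in the search model of Anonymous (2027). A query reports whether a set contains a target, and every target must eventually be localized by a positive singleton. Their posterior-based controller, Exact-SL, keeps its guarantee when the candidates are reordered after every response. Their scalable controller, Fractional-SL, replaces the posterior by a regularized fractional cover of the positive sets. Its pathwise $O_\lambda(RK\log(en))$ guarantee (their Theorem 5) assumes a fixed order, which makes those sets nested. They leave incomparable positive sets and finite optimization error as open extensions.

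We determine, up to constant factors, how much score variation and optimization error the controller tolerates once the order can move. The obstruction is a family of positive sets that we call a *switchboard*. It has exponentially many score settings. In each setting, a group of top-scored candidates receives little weight, so the controller queries it. In every other setting that group already has enough weight, so the answer changes nothing.

A lower bound must also make the controller reach this state through its own queries. We do so by using the wasted queries of a small switchboard to build a larger one.

**Contributions.** First, we prove an exponential lower bound that retains every hypothesis of the nested-prefix theorem except the fixed order. Second, we prove an upper bound for arbitrary orders and inexact optimization, which shows that the critical score variation has order $K^{-1/2}$. Third, we show that the solver tolerance in this bound has the right order, that its quadratic term is needed at $\lambda=1$, and that the factor $R$ in the original theorem is needed. Table 1 summarizes the bounds.

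*Table 1: Worst-case cost of Fractional-SL. Scores and errors are in units of the regularization weight. Constants may depend on the selector parameter $\lambda$, and $c$ is small.*

| Order | Scores | Objective error | Queries |
|---|---|---|---|
| fixed | aligned, spread $\log R$ | $0$ | $\Theta(RK\log n)$ for $K\ge2$, $RK\le\sqrt n$ |
| moving | within $c/\sqrt K$ of a fixed $\phi$ | $\le c^2$ | $O(K\log(en/K)+K\lVert\phi\rVert_\infty+K^2)$ |
| moving | aligned, spread $\le\min\{4,40/\sqrt K\}$ | $0$ | $2^{\Theta(n)}$ for fixed $K\ge7$ |
| moving | zero | $\le0.7$ | $2^{\Theta(n)}$ for fixed $K\ge2$ |

**Relation to prior work.** The model, the controller, and the upper bound in the first row are due to Anonymous (2027), whose posterior-based analysis builds on Nikpey et al. (2024). Their lower bound for Fractional-SL is $\Omega(K\log(n/K))$ and exploits a loose target budget.

Our upper bound adapts a known potential argument based on the Pythagorean inequality for entropy projections (Csiszár, 1975). Long & Wu (2004) analyze maximum-entropy learning of disjunctions in this way, with bounds comparable to Winnow (Littlestone, 1988). Warmuth et al. (2006) use the same idea for totally corrective boosting. We add the perturbation estimate and the analysis of the prefix selector.

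Slow convergence is known for unregularized constraint generation, including Kelley's method (Nesterov, 2004), LPBoost (Warmuth et al., 2007), and the double oracle algorithm (Zhang & Sandholm, 2024). In our lower bound the entropy term is present and every optimizer is unique. The score perturbation is also small: $R\to1$ as $K\to\infty$.

## 2 Problem Formulation and Selected Queries

Let $|V|=n$, and let the target set $A^\star\subseteq V$ satisfy $|A^\star|\le K\le n$. A query is positive when it meets $A^\star$. The state consists of the localized targets $L_t$, the active set $C_t$, and a family $\mathcal P_t$ of positive sets, called *edges*. Initially $C_0=V$ and there are no edges. The updates are as follows.

- A negative query is deleted from $C_t$ and from every edge.
- A positive non-singleton becomes an edge.
- A positive singleton moves to $L_t$, and the edges containing it are discarded.

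If $K-|L_t|=1$ and an edge exists, a closure step deletes all candidates outside the intersection of the edges. Search ends when $C_t$ is empty, and $T$ counts all queries.

When there is no edge, Fractional-SL queries $C_t$ as a *guard*. Otherwise it solves

$$
\max_{x\in[0,1]^{C_t}}\ \sum_v\theta_t(v)x_v+\tau\sum_v h_2(x_v)
\quad\text{s.t.}\quad x(P)\ge1\ \ (P\in\mathcal P_t),\qquad x(C_t)\le K-|L_t|. \tag{1}
$$

Here $x(S)=\sum_{v\in S}x_v$, $h_2$ is binary entropy, and logarithms are natural. Dividing by $\tau$, we take $\tau=1$ throughout.

A prefix of the current order is *eligible* if it is proper, has at least two elements, and contains no edge. Its value is $h_2(\widehat p(Q))$, where

$$\widehat p(Q)=1-\prod_{v\in Q}(1-x_v).$$

A singleton $\{v\}$ has value $\lambda x_v$ for a fixed $\lambda>0$. The controller queries an action of largest value, preferring singletons and then earlier candidates. The original description leaves ties between prefixes to an unspecified deterministic rule. We take the shortest prefix.

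A *schedule* supplies the order and the scores $\theta_t$ as functions of the transcript. It is *aligned* if the scores are always nonincreasing along the order. It has *spread* at most $\Delta$ if $\max\theta_t-\min\theta_t\le\Delta$ in every round. We write $R=e^\Delta$ and set

$$\kappa=\frac1{200\max\{1,\lambda\}}.$$

**Lemma 1 (Mass of the selected query).** *There is $\gamma=\gamma(\lambda)\in(0,\kappa]$ with the following property. Let $x$ be feasible for Eq. 1 at a state with an edge, and let $Q$ be the action selected from $x$.*

*(a) If every weight is at most $\kappa$, then $Q$ is an eligible prefix and $0.68\le x(Q)\le0.7$.*

*(b) If $|Q|\ge3$ and its last element has weight $z$, then $x(Q)<z+\log(2-z)$.*

*(c) Always $x(Q)\ge\gamma$. If $|Q|\ge2$, every weight in $Q$ is at most $1-\gamma$. If $|Q|\ge3$, then $x(Q)\le1-\gamma$.*

Appendix A gives the proof. Note also that no set is queried twice, since a previously queried set whose elements are all active is still an edge. Hence $T\le2^n$.

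## 3 Small Score Changes Can Force Exponential Search

For fixed $K\ge7$, the bound $2^n$ is tight up to the constant in the exponent.

**Theorem 2 (Exponential cost under a moving order).** *Fix $\lambda>0$ and $K\ge7$, and let $\Delta_K=\min\{4,40/\sqrt K\}$. For all sufficiently large $n$ and every target set of size $K$, there is an aligned schedule with scores in $[-\Delta_K,0]$ on which Fractional-SL, started from the empty transcript and solving Eq. 1 exactly, makes*

$$T\ge\exp\!\big(c_\lambda\,n/K^{3/2}\big) \tag{2}$$

*queries. The constant $c_\lambda>0$ depends only on $\lambda$.*

**Proof idea.** First make the controller create $K$ disjoint edges, called blocks. Each block then has mass exactly one. If $Y$ and $Z$ are blocks, an edge $(Y\setminus Y')\cup Z'$ with $Y'\subseteq Y$ and $Z'\subseteq Z$ imposes $x(Z')\ge x(Y')$. Scores on $Y$ can therefore move weight within $Z$, although all of $Z$ keeps the top score.

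With $2D$ such edges, each word of a binary code of length $D$ determines a light subset of $Z$. The controller queries a set of mass at least $0.68$ containing that subset. Every other codeword adds at least $0.32$ to its mass, so the new constraint is already satisfied in all later rounds. This yields $e^{\Omega(D)}$ queries. To reduce the spread to $O(1/d)$, we let $d$ pairs of blocks act on each $Z$ and take $3d$ copies. This uses $O(d^2)$ blocks.

A switchboard with constant $D$ can be built directly. Its queries can carry arbitrary extra sets of small mass, which we choose to be the edges of a larger switchboard. Negative queries then remove the old one. Iteration reaches $D$ linear in $n$. Appendices B and C give the full proof.

**What the controller asks.** A query whose answer is not implied by the transcript eliminates at least one of at most $(n+1)^K$ hypotheses. Thus all but polynomially many queries in Theorem 2 have a known answer and leave the active set unchanged.

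The construction also covers the score normalization used in the experiments of Anonymous (2027), at their largest budget.

**Corollary 3 (Standardized scores).** *For $K=8$ and fixed $\lambda$, exact Fractional-SL makes $2^{\Omega(n)}$ queries on some aligned schedule of the form $\theta_t=\operatorname{zscore}_{C_t}s_t$, where the raw scores $s_t$ change between rounds.*

## 4 Stable Scores Give Logarithmic Search

The next result needs neither nested edges nor alignment.

**Theorem 4 (Arbitrary orders and inexact optimization).** *Fix $\phi\in\mathbb R^V$. Suppose that in every round $|\theta_t(v)-\phi(v)|\le\varepsilon$ on $C_t$, and that the solver returns a feasible point within $\eta$ of the optimal value of Eq. 1. If*

$$2\varepsilon\sqrt K+\sqrt\eta\le\gamma/4, \tag{3}$$

*then for every sequence of orders and every target set of size at most $K$,*

$$T=O_\lambda\big(K\log(en/K)+K\lVert\phi\rVert_\infty+K^2\big). \tag{4}$$

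*For $\lambda\ge2$, the term $K^2$ can be omitted.*

**Proof sketch.** Use the optimal value for the fixed scores $\phi$ as a potential. Eq. 3 keeps the controller's weights close to the corresponding optimizer in Hellinger distance. By Lemma 1, every selected query that is negative, or positive with at least three elements, lowers the potential by a constant. Positive pairs are counted using the budget constraint. Appendix D gives the details.

For fixed scores with $\lVert\phi\rVert_\infty\le\log R$, the dependence on $R$ is therefore an additive $K\log R$. The theorem also gives a repair: freeze the scores inside Eq. 1, and use updated scores only to choose the order.

**Corollary 5 (The critical scale is $K^{-1/2}$).** *Fix $\lambda$ and $K\ge7$. Let $T^\star(n,\Delta)$ be the largest cost of exact Fractional-SL over all target sets and all aligned schedules with $|\theta_t|\le\Delta$. As $n\to\infty$,*

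$$
T^\star(n,\Delta)=
\begin{cases}
\Theta(\log n), & \Delta\le \gamma/(8\sqrt K),\\
2^{\Theta(n)}, & \Delta\ge 40/\sqrt K.
\end{cases}
$$

*Proof.* The first line follows from Theorem 4 with $\phi=0$ and the decision-tree lower bound $\log_2n$. The second follows from Theorem 2 and $T\le2^n$. □

## 5 Limits on the Remaining Parameters

Theorem 4 tolerates an objective error independent of $n$ and $K$. That tolerance cannot be raised to $0.7$.

**Proposition 6 (Constant solver error can be exponentially costly).** *Fix $\lambda$ and $K\ge2$, and let all scores be zero. For sufficiently large $n$, there are a target set, a sequence of orders, and feasible solver outputs with objective error at most $0.7$ for which $T\ge\exp(n/(2500K))$.*

Under a fixed order, changing scores do much less damage, and the known bound is tight.

**Proposition 7 (The factor $R$ is necessary).** *Let $K\ge2$, $R\ge1$, and $n\ge RK/\kappa$. There is a one-target instance with a fixed order and aligned state-dependent scores of spread at most $\log R$ on which exact Fractional-SL makes at least*

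$$\frac{RK}3\log\frac{\kappa n}{RK}$$

*queries.*

**Proposition 8 (The quadratic term is necessary at $\lambda=1$).** *For $\lambda=1$, $K\ge2$, $n=2K$, and zero scores, some target set and sequence of orders force exact Fractional-SL to make at least $K^2$ queries.*

Appendix E proves these propositions.

**Conclusion.** Fractional-SL handles incomparable edges efficiently when its objective is stable. Under a moving order, score changes of order $K^{-1/2}$ can raise its cost from logarithmic to exponential, and so can a constant objective error. Both scales are optimal up to constants depending on $\lambda$.

## A The Prefix Selector

*Proof of Lemma 1.* (a) If all weights are at most $\kappa$, every set $S$ satisfies

$$x(S)\le-\log(1-\widehat p(S))\le x(S)/(1-\kappa).$$

Since $x(C_t)\ge1$, there is a first prefix $Q^+$ with $\widehat p\ge1/2$. Let $Q^-$ be its predecessor. Both have mass in

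$$[(1-\kappa)\log2-\kappa,\ \log2+\kappa]\subseteq[0.68,0.7].$$

They are therefore proper, have at least two elements, and contain no edge. By unimodality of $h_2$, the best prefix has the same $\widehat p$, and hence the same mass, as one of them. Its value is at least $h_2(1/2+\kappa)>\lambda\kappa$, so it beats every singleton.

(b) The predecessor $Q'$ of $Q$ is eligible, and the tie rule gives it strictly smaller value. Since $\widehat p(Q')\le\widehat p(Q)$, this forces $\widehat p(Q')<1-\widehat p(Q)$. With $\pi=1-\widehat p(Q')$, the inequality reads $1-\pi<\pi(1-z)$. Hence $x(Q')\le-\log\pi<\log(2-z)$.

(c) The selected value is at least $\lambda\kappa$: either some weight exceeds $\kappa$, or the proof of (a) applies. A selected singleton thus has weight at least $\kappa$. Define $\gamma_0\in(0,1/2)$ by $h_2(\gamma_0)=\lambda\kappa$. A selected prefix has $\widehat p(Q)\in[\gamma_0,1-\gamma_0]$, and

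$$\max_{v\in Q}x_v\le\widehat p(Q)\le x(Q).$$

The function $z+\log(2-z)$ increases on $[0,1]$. For $|Q|\ge3$, part (b) therefore gives $x(Q)\le1-\gamma_0+\log(1+\gamma_0)$. Take $\gamma=\min\{\kappa,\gamma_0-\log(1+\gamma_0)\}$. □

## B Switchboards

Two candidates are *twins* for a set family if they belong to exactly the same members.

A *switchboard* of width $m$ and spread $\Delta$ consists of:

- disjoint blocks $U_1,\dots,U_b$ of size $m$;
- *reserves* $W_j\subseteq U_j$ with $|W_j|\ge m/9$;
- a family $\mathcal E$ of subsets of $\bigcup_jU_j$, called its edges;
- a set of *settings* $\sigma$, each with scores $\theta^\sigma$ in $[-\Delta,0]$ and a set $Z_\sigma\subseteq\bigcup_j(U_j\setminus W_j)$.

Let $x^\sigma$ maximize $\sum_v\theta^\sigma_vx_v+\sum_vh_2(x_v)$ subject to $x(U_j)=1$ for all $j$ and $x(E)\ge1$ for all $E\in\mathcal E$. We require three properties.

**(S1)** Each edge has at most $2m$ elements, contains one reserve, and is disjoint from the other reserves. Every reserve, and every twin class of $\mathcal E\cup\{U_1,\dots,U_b\}$, has at least $1/\kappa$ elements.

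**(S2)** The scores $\theta^\sigma$ vanish on $Z_\sigma$, all weights of $x^\sigma$ are at most $\kappa$, and $x^\sigma(Z_\sigma)\le1/2$.

**(S3)** If $\sigma'\ne\sigma$, then $x^{\sigma'}(Z_\sigma)\ge x^\sigma(Z_\sigma)+0.32$.

**Lemma 9 (Switchboards with small spread).** *For each $K\ge7$, there are integers $b\le(K-1)/3$ and $q\le5\sqrt K$ with the following property. For all integers $D\ge1$ and $s\ge1/\kappa$, there is a switchboard with $b$ blocks, width $qDs$, spread $\Delta_K$, at most $KD$ edges, and at least $e^{D/200}$ settings.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $0.45D$ contains at most an $e^{-D/200}$ fraction of $\{0,1\}^D$. Greedy packing (Gilbert, 1952) gives at least $e^{D/200}$ words at pairwise distance at least $0.45D$. These words are the settings.

Each block will have $2D$ disjoint *cells*, indexed by $\ell\in[D]\times\{0,1\}$. The rest of the block is its reserve. In setting $\sigma$, the indices $(i,\sigma_i)$ are *on* and the others are *off*. Cells and edges inherit these labels from their indices.

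Write $\operatorname{logit}z=\log(z/(1-z))$. By the KKT conditions, a feasible vector with entries in $(0,1)$ is the unique maximizer if

$$\operatorname{logit}x_v-\theta_v-\sum_{E\ni v}u_E\quad\text{is constant on each block} \tag{5}$$

for some multipliers $u_E\ge0$ supported on tight edges.

**Case $K\le100$.** Here $\Delta_K=4$. Take $b=2$ and $q=9$. The blocks $Y,Z$ have cells $Y_\ell,Z_\ell$ of size $4s$ and reserves of size $Ds$. The $2D$ edges are

$$(Y\setminus Y_\ell)\cup Z_\ell.$$

Put $\beta=1/(33Ds)$. In both blocks, give weight $7\beta$ to candidates in on-cells and $\beta$ to all others. Each block has mass one, and every edge is tight.

Give each on-edge the multiplier

$$u=\operatorname{logit}(7\beta)-\operatorname{logit}\beta\le\log7-\log(1-\kappa)<2. \tag{6}$$

Set the score to $0$ on $Z$ and on the on-cells of $Y$, and to $-2u$ on the rest of $Y$. The multiplier sum is higher by $u$ on the on-cells of $Z$ than elsewhere in $Z$. It is lower by $u$ on the on-cells of $Y$ than elsewhere in $Y$. Thus Eq. 5 holds.

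Let $Z_\sigma$ be the union of the off-cells of $Z$. Its mass is $4/33$. Any other setting turns at least $0.45D$ of these cells on, adding mass at least $0.45D\cdot4s\cdot6\beta=10.8/33>0.32$.

**Case $K>100$.** Let $d=\lfloor\sqrt K/5\rfloor\ge2$, $q=21d-6$, and $m=qDs$. Take $3d$ disjoint copies of the following system, all using the same setting.

A copy has blocks $Z,X_1,\dots,X_d,Y_1,\dots,Y_d$. Cells of $Z$ have size $s$. All other cells have size $m/(3D)=(7d-2)s$. For every $j$ and $\ell$, include the edge

$$(Y_j\setminus Y_{j,\ell})\cup X_{j,\ell}\cup Z_\ell.$$

It imposes $x(X_{j,\ell})+x(Z_\ell)\ge x(Y_{j,\ell})$. There are $6d^2D\le KD$ edges in total. The number of blocks is $b=3d(2d+1)$, and $3b+1\le25d^2\le K$.

Put $\beta=1/(21dDs)$ and assign these weights per candidate:

| Block | On-cells | Off-cells | Reserve |
|---|---|---|---|
| $Z$ | $7\beta$ | $\beta$ | $\beta$ |
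| $X_j$ | $(1-1/d)/m$ | $(1+1/d)/m$ | $1/m$ |
| $Y_j$ | $1/m$ | $1/m$ | $1/m$ |

Each block has mass one, and off-edges are slack. On-edges are tight because

$$x(Y_{j,\ell})-x(X_{j,\ell})=\frac1{3dD}=x(Z_\ell).$$

Define $u<2$ by Eq. 6 with the present $\beta$, and give every on-edge the multiplier $u/d$. Set the score to $0$ on $Z$ and on the on-cells of $Y_j$, and to $-u/d$ on the rest of $Y_j$. On $X_j$, set

$$\theta_v=\operatorname{logit}x_v-\operatorname{logit}\frac{1+1/d}{m}-\frac ud\,\mathbf 1\{v\text{ is in an on-cell}\}.$$

An on-cell of $Z$ lies in $d$ on-edges, so Eq. 5 holds on $Z$. It holds on $X_j$ and $Y_j$ by the choice of scores. All scores are nonpositive, with absolute value at most

$$\log\frac{d+1}{d-1}+\frac2{d(m-2)}+\frac2d\le\frac5d\le\frac{40}{\sqrt K}.$$

Here we used $\log\frac{d+1}{d-1}\le2.2/d$ for $d\ge2$, and $d\ge2\sqrt K/15$.

Let $Z_\sigma$ be the union of the off-cells of all $3d$ copies of $Z$. Its mass is $1/7$. Any other setting adds at least $3d\cdot0.45D\cdot s\cdot6\beta=8.1/21>0.32$.

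In both cases, cells and reserves have at least $s$ elements, and all weights are at most $1/s$. Each edge has at most $m+s$ elements. It contains the reserve of its $Y$-block and meets no other reserve. This verifies the remaining requirements. □

## C Reaching a Large Switchboard

Fix $\lambda$, $K\ge2$, and a target set of size $K$, and let $n$ be sufficiently large. We specify the schedule along an initial part of one deterministic run. Elsewhere it can be any aligned schedule obeying the score bounds. No target is localized during this part, so the closure never applies.

To *present* $S_1,S_2,\dots$ means to start the order with these sets and list the other candidates by nonincreasing score. Presented sets always have score zero, and all scores are nonpositive. The schedule is therefore aligned.

If there are $K$ disjoint edges, each contains exactly one target. Every feasible vector then has mass one on each of them and vanishes elsewhere. With zero scores, twins for $\mathcal P_t$ receive equal weights, by uniqueness of the optimizer. In that situation,

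$$\text{a twin class of size at least }1/\kappa\text{ has all weights at most }\kappa. \tag{7}$$

A *block state* is a state whose active set is partitioned into $K$ edges, called blocks. It is *plain* if every edge is a union of blocks.

**Lemma 10 (Erasing non-targets).** *Suppose there are $K$ disjoint edges, one of which is $F$. Let $J\subseteq C_t$ contain no target. Suppose the twin relation divides $C_t\setminus J$ into classes of size at least $1/\kappa$, one of which is $F'=F\setminus J$. With zero scores, the controller can be made to delete all of $J$, at most three quarters of $F'$, and nothing else, using only negative queries.*

*Proof.* While $J$ has survivors, present them, followed by $F'$ with its target last. Deletions within $J$ preserve the hypotheses, so all weights outside $J$ are at most $\kappa$.

If a singleton is selected, its weight exceeds $\kappa$ by Lemma 1(a), so it lies in $J$. A selected prefix cannot contain the edge $F$, so it stops before the target of $F$. Every query is therefore negative.

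A query that reaches $F'$ deletes the rest of $J$ and ends the procedure. If it has size two, it removes one element of $F'$. Otherwise Lemma 1(b) bounds its mass by $\kappa+\log2<3/4$. The survivors in $F'$ then had total mass greater than $1/4$, and each had weight at most $1/|F'|$. □

**Lemma 11 (Creating blocks).** *With zero scores, the controller can be led from the empty transcript to a plain block state whose blocks have size at least $n/(6K)$.*

*Proof.* The first guard is positive. Suppose disjoint edges $U_1,\dots,U_j$ have been created, where $j<K$ and each contains one target. Let $S$ be the remaining candidates and $w_j=|S|/(K-j)$. We maintain

$$w_j\ge n/K,\qquad n/(3K)\le|U_i|\le w_j.$$

The optimizer has weight $1/|U_i|$ on $U_i$ and $1/w_j$ on $S$. Indeed, the KKT conditions hold with budget multiplier $-\operatorname{logit}(1/w_j)\ge0$ and edge multipliers $\operatorname{logit}(1/|U_i|)-\operatorname{logit}(1/w_j)\ge0$.

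Present $S$ with one target first and its other targets last. By Lemma 1(a), the selected prefix $U_{j+1}$ has size between $0.68w_j$ and $0.7w_j$. Since $0.3w_j\ge K$, it contains exactly one target. If $j+1<K$, then $w_{j+1}\ge w_j$, so the invariant persists.

After $K$ steps, erase the remaining candidates by Lemma 10 with $F=U_K$. This block keeps at least $0.17n/K$ elements. □

Now let $K\ge7$ and take $b,q$ from Lemma 9. Choose three disjoint *banks* of $b$ blocks each, and one further block $F$. Order $F$ internally with its target last.

A switchboard is *installed* on a bank of a block state if:

- its blocks are the blocks of that bank, with the targets in the reserves;
- all its edges belong to $\mathcal P_t$;
- every other edge of $\mathcal P_t$ is a union of blocks.

**Lemma 12 (Writing prescribed sets into queries).** *Suppose a switchboard with $M$ settings is installed and all blocks have size at least $1/\kappa$. Let $E_1,\dots,E_r$, with $r\le M$, be sets of active candidates disjoint from its bank and from $F$. Suppose each contains a target and satisfies*

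$$\sum_{\text{blocks }U}\frac{|E_i\cap U|}{|U|}\le0.1.$$

*Then the controller can be made to issue consecutive positive queries*

$$Q_i=E_i\cup Z_{\sigma_i}\cup J_i\qquad(1\le i\le r),$$

*where the settings $\sigma_i$ are distinct and $J_i$ is an initial segment of $F$ with $|J_i|\le0.7|F|$.*

*Proof.* Extend $\theta^\sigma$ by zero, and extend $x^\sigma$ by the uniform probability vector on each other block. Before any $Q_i$ is added, $x^\sigma$ solves Eq. 1 for the scores $\theta^\sigma$.

In step $i$, use the scores $\theta^{\sigma_i}$ and present $E_i,Z_{\sigma_i},F$. Assume inductively that every earlier $Q_j$ has the stated form and satisfies $x^{\sigma_j}(Q_j)\ge0.68$. The weights on $E_j\cup J_j$ do not depend on the setting, so (S3) gives

$$x^{\sigma_i}(Q_j)\ge x^{\sigma_j}(Q_j)+0.32\ge1.$$

Thus $x^{\sigma_i}$ is still feasible and is still the optimizer.

By Lemma 1(a), the selected prefix has mass in $[0.68,0.7]$. The set $E_i\cup Z_{\sigma_i}$ has mass at most $0.6$, and $F$ has mass one. The prefix therefore has the stated form. It is positive because it contains $E_i$. □

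**Lemma 13 (One switchboard installs another).** *Suppose a switchboard with $M$ settings is installed and all blocks have size at least $4/\kappa$. Let a second switchboard have $b$ blocks, width $m'$, and at most $M$ edges. If another bank has blocks of size at least $20m'$, the second switchboard can be installed there. The blocks of the first bank shrink by a factor of at most $9$, and $F$ by a factor of at most $14$. Blocks outside the two banks and $F$ are unchanged.*

*Proof.* Inside each block of the receiving bank, choose a *core* of size $m'$ containing its target. Lay out the second switchboard on these cores, with the targets in the reserves. By (S1), each of its edges contains a target and has at most $2m'$ elements. Lemma 12 therefore applies with these edges as the $E_i$.

Let $J$ consist of the first bank outside its reserves, the receiving bank outside its cores, and $\bigcup_iJ_i$. This set contains no target. The twin classes outside $J$ are the old reserves, the classes of the new switchboard, $F\setminus J$, and the untouched blocks. Since $|F\setminus J|\ge0.3|F|$, all have size at least $1/\kappa$.

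Erase $J$ by Lemma 10. Each $Q_i$ becomes $E_i$. Each edge of the old switchboard becomes a reserve, which is now a whole block. The new switchboard is thus installed, and at least a $0.3/4>1/14$ fraction of $F$ survives. □

**Lemma 14 (Installing the first switchboard).** *Fix $D_0$ and put $\Lambda=10K(D_0+2)$. From the state of Lemma 11, any $b$-block switchboard with at most $KD_0$ edges and width $m\le e^{-\Lambda}n/(6K)$ can be installed on the first bank. The block $F$ shrinks by a factor of at most $20$, and the other blocks outside that bank are unchanged.*

*Proof.* Choose cores as in Lemma 13, and list the desired edges as $E_1,E_2,\dots$. Use zero scores and present $E_i,F$ in step $i$. We show inductively that the query is $E_i\cup J_i$, where $F=J_0\supset J_1\supset\cdots$ are initial segments satisfying

$$1/2\le|J_i|/|J_{i-1}|\le4/5. \tag{8}$$

Before step $i$, every twin class is a class of the switchboard or has size $\Omega_{K,D_0}(n)$. By Eq. 7, all weights of the optimizer $x$ are at most $\kappa$.

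We next bound the total mass $w$ on the cores. We use

$$z\log(1/z)\le h_2(z)\le z\log(1/z)+z.$$

The vector that is uniform on $J_{i-1}$ and on each block other than $F$ is feasible. Its objective is at least $\sum_U\log|U|-KD_0$, where the sum is over all blocks.

If the core of a block $U$ has mass $w_U$, then

$$\sum_{v\in U}x_v\log\frac1{x_v}\le\log2+w_U\log m+(1-w_U)\log|U|\le1+\log|U|-\Lambda w_U.$$

On a block without a core, this sum is at most $\log|U|$. The objective of $x$ is therefore at most $2K+\sum_U\log|U|-\Lambda w$. Comparing the two bounds gives $w\le0.1$.

The preceding edge, or $F$ itself when $i=1$, now gives $0.9\le x(J_{i-1})\le1$. The weights on $J_{i-1}$ are equal. By Lemma 1(a), the query is $E_i\cup J_i$ with $0.58\le x(J_i)\le0.7$, which proves Eq. 8. It is positive because $E_i$ contains a target.

Finally, apply Lemma 10 to $J_1$ together with the part of the first bank outside its cores. This leaves the desired edges and at least $|F|/20$ elements of $F$. □

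*Full proof of Theorem 2.* Choose $D_0=D_0(K)$ such that $e^{D/200}\ge2KD$ for all $D\ge D_0$. Use Lemmas 11 and 14 to install the switchboard of Lemma 9 with

$$D=D_0,\qquad s=\big\lfloor e^{-\Lambda}n/(6KqD_0)\big\rfloor.$$

All blocks now have size $\Omega_K(n)$.

Next, alternate between the first two banks. If the current parameter is $D$ and the smallest block has size $m_{\min}$, use Lemma 13 to install the switchboard with

$$D'=2D,\qquad s'=\big\lfloor m_{\min}/(20qD')\big\rfloor.$$

It has at most $2KD\le e^{D/200}$ edges. Its width lies between $m_{\min}/40$ and $m_{\min}/20$, so the smallest block size falls by a factor of at most $40$.

Stop as soon as $D\ge200\log n$. This takes $O(\log\log n)$ transfers. Throughout, $D\le400\log n$ and all blocks have size at least $n/(\log n)^{O(1)}$. Thus $s'\ge1/\kappa$, and every size hypothesis holds for large $n$.

The installed switchboard now has at least $n$ settings, and the third bank is untouched. Transfer to that bank the switchboard with

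$$s=\lceil1/\kappa\rceil,\qquad D^\star=\big\lfloor n/(120Kqs)\big\rfloor.$$

This is permitted because its width is at most $n/(120K)$ and it has at most $KD^\star\le n$ edges.

Finally, apply Lemma 12 with every $E_i=\{a\}$, where $a$ is a target in the first bank. The controller makes at least $e^{D^\star/200}$ further queries. Since $q\le5\sqrt K$, Eq. 2 follows. □

*Proof of Corollary 3.* For $K=8$, the banks and $F$ use seven blocks. Let the spare block $U$ be the first one created in Lemma 11.

In the round that creates $U$, use the standardized indicator of the first $\lceil n/2\rceil$ candidates as the score. The budget binds, and these candidates have a common weight in $[K/n,2K/n]$. Hence $0.34n/K\le|U|\le0.7n/K$, which satisfies the invariant of Lemma 11.

In each later round, take the scores of the construction, lower them by $\xi\ge0$ on $U$, and subtract their mean. This preserves the optimizer. While blocks are being created, it only increases the multipliers of $U$ and of the budget. Afterwards, the masses of $U$ and $C_t$ are fixed. The block $U$ is never presented, so the presented sets still have the top score.

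At $\xi=0$, the uncentered scores lie in $[-4,0]$ and are nonzero on at most $n/(120K)$ candidates. Their variance over $C_t\supseteq U$ is at most $16/(120\cdot0.34)<1$. The variance is continuous in $\xi$ and tends to infinity, so some $\xi$ makes it one. The resulting score vector is its own z-score. □

## D Potential Analysis for Stable Scores

*Full proof of Theorem 4.* Extend feasible vectors to $V$ by putting one on localized targets and zero on deleted candidates. Let $\mathcal X_t$ be the resulting polytope. Every update and closure gives $\mathcal X_{t+1}\subseteq\mathcal X_t$, and every $\mathcal X_t$ contains the indicator of $A^\star$. Define

$$\Psi(x)=\langle\phi,x\rangle+\sum_vh_2(x_v),\qquad y_t=\arg\max_{\mathcal X_t}\Psi,\qquad \rho(x,y)=\big\lVert\sqrt x-\sqrt y\big\rVert_2.$$

The potential $\Psi(y_t)$ never increases. If $x(V)\le K$, Jensen's inequality gives $\sum_vh_2(x_v)\le K\log(en/K)$. The total decrease of the potential is therefore at most

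$$K\log(en/K)+2K\lVert\phi\rVert_\infty. \tag{9}$$

**A concavity inequality.** For every $x\in\mathcal X_t$,

$$\Psi(y_t)-\Psi(x)\ge\rho(x,y_t)^2. \tag{10}$$

To see this, note that $x$ agrees with $y_t$ wherever $y_t$ is zero or one. Otherwise the derivative of $\Psi$ from $y_t$ toward $x$ would be $+\infty$. On the remaining coordinates,

$$\Psi(y_t)-\Psi(x)=\sum_v\operatorname{kl}(x_v,y_{t,v})-\langle\nabla\Psi(y_t),x-y_t\rangle,$$

where $\operatorname{kl}$ is binary relative entropy. The inner product is nonpositive by optimality. The standard comparison with Hellinger distance, $\operatorname{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$, gives Eq. 10.

**The returned weights are close to $y_t$.** Let $x_t$ be the solver output and $\rho_t=\rho(x_t,y_t)$. Approximate optimality, Eq. 10, and Cauchy–Schwarz give

$$\rho_t^2\le\Psi(y_t)-\Psi(x_t)\le\eta+\varepsilon\lVert x_t-y_t\rVert_1\le\eta+2\varepsilon\sqrt K\,\rho_t.$$

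Hence $\rho_t\le\sqrt\eta+2\varepsilon\sqrt K\le\gamma/4$.

**Queries that lower the potential.** Suppose the selected query $Q$ is negative. Then $x_t(Q)\ge\gamma$ by Lemma 1(c), while $y_{t+1}(Q)=0$. If instead $Q$ is positive and $x_t(Q)\le1-\gamma$, then $y_{t+1}(Q)\ge1$. In either case,

$$\rho(x_t,y_{t+1})\ge\Big|\sqrt{x_t(Q)}-\sqrt{y_{t+1}(Q)}\Big|\ge\gamma/2.$$

Thus $\rho(y_t,y_{t+1})\ge\gamma/4$, and by Eq. 10 the potential falls by at least $\gamma^2/16$.

**The remaining queries.** By Lemma 1(c), only guards, positive singletons, and positive pairs remain. There are at most $K$ positive singletons. There are at most $K+1$ guards, because a localization must occur between consecutive guards.

Fix a target $a$ and consider the last selected pair containing it. In that round, $x_t(a)\le1-\gamma$. Every earlier pair $\{a,v\}$ still imposes $x_t(a)+x_t(v)\ge1$, because the polytopes are nested. The earlier partners are distinct and each has weight at least $\gamma$, so there are at most $K/\gamma$ of them. Summing over targets and using Eq. 9,

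$$T\le\frac{16}{\gamma^2}\Big(K\log\frac{en}K+2K\lVert\phi\rVert_\infty\Big)+\frac{K^2}\gamma+3K+1.$$

If $\lambda\ge2$, a pair is selected only when all weights are below $(\log2)/2$. Its mass is then below $\log2<1-\gamma$, so it is already charged to the potential. □

## E Solver Error, Fixed Orders, and Positive Pairs

*Proof of Proposition 6.* Reach the state of Lemma 11 using exact solutions, and choose two blocks $Z,F$. Put $D=\lfloor|Z|/2\rfloor$ and index $2D$ elements of $Z$ by $[D]\times\{0,1\}$. Use the code from Lemma 9.

For a codeword $\sigma$, let $x^\sigma$ equal $1/D$ on the on-elements and zero on the rest of $Z$. Let it be uniform on every other block. The vector that is uniform on all blocks bounds every later optimal value from above. The objective error of $x^\sigma$ is therefore at most

$$|Z|\,h_2(1/|Z|)-D\,h_2(1/D)=\log2+o(1)<0.7.$$

For each codeword in turn, return $x^\sigma$ and present the off-elements, followed by $F$ with its target first. By Lemma 1(a), the query contains all off-elements and at least a $0.68$ fraction of $F$. It is positive. Under any other codeword its mass is at least $0.45+0.68>1$, so all later outputs remain feasible.

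This gives at least $e^{D/200}$ queries. Since $|Z|\ge n/(6K)$, the claim follows for large $n$. □

*Proof of Proposition 7.* As in the loose-budget example of Anonymous (2027), place the only target last. After the guard, the only edge is the active set. While its size $m$ is at least $RK/\kappa$, give score $\log R$ to the set $B$ of the first $\lceil m/R\rceil$ candidates and zero to the others.

The unconstrained optimizer has mass at least $m/2>K$, so the budget binds. Let $\alpha$ be the common weight on $B$. It is the largest weight, and $\alpha\le KR/m\le\kappa$. By the KKT conditions, the odds outside $B$ are smaller by a factor $R$. Those weights are thus at most $\alpha/(R(1-\kappa))$, and

$$K-x(B)\le x(B)/(1-\kappa).$$

It follows that $x(B)\ge0.49K>0.7$. By Lemma 1(a), the selected prefix lies in $B$. Since $|B|\le1.01m/R$, its size is at most

$$\frac{0.7}\alpha\le\frac{0.7|B|}{0.49K}\le\frac{1.5m}{RK}.$$

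It is proper and hence negative. As $1-z\ge e^{-2z}$ on $[0,3/4]$, each query leaves at least an $e^{-3/(RK)}$ fraction of the candidates. Falling below $RK/\kappa$ candidates therefore takes at least the stated number of queries. □

*Proof of Proposition 8.* Take $K$ targets. As long as all $2K$ candidates are active and all edges have at least two elements, the unconstrained optimizer $x\equiv1/2$ is feasible. An eligible pair has value $h_2(3/4)>1/2$, which exceeds the value of every singleton and every longer prefix. Place each of the $K^2$ target/non-target pairs first in turn. Each is eligible, is selected, and is positive. □

## F Scope and Extensions

**Worst-case schedules.** The lower bounds choose the schedule for a given target set, matching the pathwise form of the original guarantee. They concern Fractional-SL with the closure in Section 2. They are asymptotic and do not predict its behavior on random scores or at the sizes used in the original experiments.

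**Normalization and feasibility.** Theorem 4 bounds the distance of the scores from a fixed vector. A spread bound implies this condition with $\phi=0$ when the scores are centered, but arbitrary changing additive shifts are not covered. The theorem also requires feasible solver outputs.

**Open cases.** We do not determine the constant at the $K^{-1/2}$ threshold, or whether exact optimization with bounded aligned scores can take exponentially many queries for $2\le K\le6$.
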